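# Semi-Federated Learning Is Nearly Optimal in Data Exposure: A Worst-Case Tradeoff Between Rounds and Recovered Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—In semi-federated learning (SemiFL), devices send data samples as well as gradients to a base station (BS), and disguise the samples by mixing and noise. We show that, in the worst case over smooth strongly convex losses, no disguise retains the saving in communication rounds that raw samples provide. Consider $T$ rounds in which polynomially many fresh batches of $m$ i.i.d. samples reach the BS through arbitrary encoders and channels that act independently across batches. Let $\kappa$ be the condition number, and let $m$ be below $\kappa/T^2$ by a polylogarithmic factor. We construct a task on which any protocol that reaches a normalized optimality gap of $\kappa^{-2}$ lets the BS, with high probability, recover $\tilde\Omega(\kappa/T^2)$ raw samples exactly. The attack is computationally unbounded, but it uses only the received signals and one guess per sample. If devices reuse their data across rounds, the same number of samples appears in a polynomially long list. Conversely, with polynomially many devices, a SemiFL protocol uploads $\tilde O(\kappa/T^2)$ raw samples and keeps all others differentially private. No raw upload is needed once $m$ exceeds $\kappa/T^2$ by a polylogarithmic factor. These protocols require at least polylogarithmically many rounds.

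**Index Terms**—Semi-federated learning, data reconstruction, round complexity, converse bounds.

## I. Introduction

Federated learning (FL) trains a shared model while the data stay on the devices. To put the computing power of the base station (BS) to use, Zheng et al. [1] proposed semi-federated learning (SemiFL), in which devices also send some of their samples; see [2] for a related hybrid. Since the samples are what FL was meant to protect, [1] first applies mixup [3] and Gaussian noise to them. Its convergence analysis, however, treats the uploaded samples as clean.

Clean samples are valuable. For a loss with condition number $\kappa$, accelerated gradient descent takes about $\sqrt\kappa$ rounds. With $N$ clean samples and exact gradients, the sample-reuse method of Jin et al. [4] takes about $\sqrt{\kappa/N}$. Yet the BS needs these samples only as information about the population. One may therefore hope that mixtures, sketches or synthetic data from sufficiently many devices would serve equally well. This leads to the question: *how many raw samples must become recoverable at the BS, whatever is transmitted, if training is to finish in $T$ rounds?*

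Three lines of work come close to this question. The first proves round lower bounds for restricted protocols, such as span-based or oracle-based methods [5]–[8]. Dagan and Feldman [9] allow general locally private or short messages, but treat a single round. The second line reconstructs data from particular releases, such as noisy counts [10] or gradients [11], [12]. It leaves open whether other messages would be safe. The third proves that accurate models must memorize training data [13], [14]. Such results rely on data being scarce, since a private learner is accurate when data are abundant. In our setting data are abundant, and the leakage is forced by the shortage of rounds.

There are three difficulties. First, messages may have any length and need not satisfy any privacy condition, so there is no information budget to start from. Second, a device knows the whole loss function of each of its samples, which rules out oracle arguments. Third, a protocol can spread its leakage thinly over many devices, so a tight count must add up many small chances of recovery.

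### A. Contributions and Organization

- We prove a reconstruction theorem for protocols that use fresh batches, as SemiFL does, with independent encoding across batches. On a specially constructed convex task with $m\ll\kappa/T^2$, an accurate run exposes $\tilde\Omega(\kappa/T^2)$ samples to a computationally unbounded BS that guesses each sample once (Theorem 1).
- We obtain the same count for devices that keep their data, with a polynomial list of guesses (Theorem 2). We also show that, on this task, noisy mixup with fixed batch size and noise level needs $\tilde\Omega(\sqrt\kappa)$ rounds (Corollary 1).
- Building on [4], we give a SemiFL protocol with private gradients that matches the converse up to logarithmic factors, given enough devices (Theorem 3 and Corollary 2).

The hard task combines chain constructions from convex optimization [5], [15] with pointer chasing [16] and the idea of alternating extraction [17]. Comparing the data with a posterior resample follows an idea in [18], and the proof of Theorem 2 uses spread measures in the sense of [19].

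Section II gives the model, Section III the converse, and Section IV the protocol. Section V concludes, and the proofs are in the appendices.

*Notations:* $[a]=\{1,\dots,a\}$, $\oplus$ is addition modulo two, $\|\cdot\|$ is the Euclidean norm, and logarithms are binary. $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in the problem parameters.

## II. System Model

### A. Learning Task

Samples $z$ are drawn independently from an unknown distribution $P$. For a known loss $f$, the goal is to minimize $F(\mathbf w)=\mathbb E_P f(\mathbf w;z)$ over $\mathbb R^Q$. Let $\mathbf w^*$ be the minimizer.

**Assumption 1** (Smoothness and strong convexity). *Every $f(\cdot;z)$ is $1$-smooth and $\mu$-strongly convex, where $\mu=1/\kappa\le1/2$.*

**Assumption 2** (Known scale). *$\|\mathbf w^*\|\le R$, and $\|\nabla f(\mathbf 0;z)\|\le R$ for all $z$.*

Replacing $f(\mathbf w;z)$ by $f(R\mathbf w;z)/R^2$ makes $R=1$. An output $\hat{\mathbf w}$ is *accurate* if
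$$F(\hat{\mathbf w})-F(\mathbf w^*)\le R^2/\kappa^2. \tag{1}$$

### B. Uplink and Exposure

There are $T$ rounds. In round $t$, there are $K$ fresh batches $Z_{t,1},\dots,Z_{t,K}$ of $m$ samples each. Put $n=KT$. The BS may broadcast the entire transcript $\pi_{t-1}$ of earlier rounds. From batch $k$ it receives
$$o_{t,k}\sim q_{t,k}(\cdot\mid Z_{t,k},\pi_{t-1}), \tag{2}$$
independently over $k$ given the data and the past. It finally computes $\hat{\mathbf w}$ from $\pi_T$. The BS may use random coins.

The kernels $q_{t,k}$ are arbitrary and known to the BS. They include local training, mixup, added noise, coding and the channel. A batch may belong to one device, or to a cluster of cooperating devices whose signals are superposed over the air. We call this a *streaming protocol*.

In a *reusing protocol*, the same $K$ batches $Z_1,\dots,Z_K$ appear in (2) in every round. This also covers devices with private memory, because their internal states are independent given the data and the transcript.

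An *attack* maps the transcript to one guessed batch of $m$ samples for each true batch. A sample is *recovered* if it appears, bit for bit, in the guess for its own batch.

## III. Exposure Analysis

### A. A Hard Learning Task

Let $s$ be the number of feature bits per sample, and set
$$\ell=\lceil4\log(n\kappa s)\rceil,\quad W=100\ell,\quad J=T+1,\quad D=JW,\quad B=\left\lfloor\frac{\kappa}{5000\,W^3J^2}\right\rfloor. \tag{3}$$
Throughout this section we assume
$$1\le m\le B,\qquad s\ge16\ell J. \tag{4}$$

*1) Data:* There are $B$ chains. Each has an independent uniform key $u=(u_1,\dots,u_J)$ with blocks $u_j\in\{0,1\}^W$, and $u_0=0$. The keys determine $P$.

A sample is $z=(c,r,x,y)$. The chain $c\in[B]$, type $r\in[W]$ and feature $x\in\{0,1\}^s$ are independent and uniform. With $u$ the key of chain $c$, the labels are
$$y_j=u_{j,r}\oplus G(r,x;u_{j-1}),\qquad j\in[J], \tag{5}$$
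where $G$ is a public binary table. We call $(r,x)$ the *tag* of the sample. The feature is independent of the keys, so even a BS that knew $P$ would guess it with probability only $2^{-s}$.

A device that knows $u_{j-1}$ can read one bit of $u_j$ from a sample. The devices can thus reveal one block per round, but the key has $T+1$ blocks.

For a set $A$ of samples of one chain, with arbitrary labels, define
$$L_j(A)=\prod_{z\in A}\Big(1+(-1)^{y_j+u_{j,r}+G(r,x;u_{j-1})}\Big),\qquad L_{t,j}=L_{t+1}\cdots L_j. \tag{6}$$
Thus $L_j(A)=2^{|A|}$ if all $j$-th labels obey (5), and $L_j(A)=0$ otherwise. Call a subset of $\{0,1\}^W$ *simple* if it is the intersection of a subcube with two sets of the form $\{h\le0\}$, where each $h$ is a real polynomial of degree at most $\ell$.

**Lemma 1.** *There is a table $G$ such that, for every set $A$ of at most $4\ell$ samples with distinct tags, every simple set $S$, and all $1\le t\le j\le J$,*
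$$\big|\mathbb E_u\big[1_S(u_t)\,(L_{t,j}(A)-1)\big]\big|\le2^{-16\ell}. \tag{7}$$

*Proof:* See Appendix A. ∎

*2) Loss:* Let $\tau=1/(20D)$ and choose a prime $p\in[40WD,80WD]$. For $a\in\{0,1\}^{2W}$, let $\phi(a)\in\mathbb R^{p^2}$ be the unit-norm indicator of the graph of the polynomial over $\mathbb F_p$ with coefficients $a$. Distinct polynomials agree at fewer than $2W$ points, so
$$0\le\langle\phi(a),\phi(a')\rangle\le\tau\qquad(a\ne a'). \tag{8}$$

The model has blocks $\mathbf w_{c,i}\in\mathbb R^{p^2}$ for $c\in[B]$ and $i\in[D]$. Hence $Q=BDp^2\le\kappa^2$. By convention, $\mathbf w_{c,0}=\phi(0)$ is constant.

Let $a^{[r]}$ be the $W$ bits of $a$ that precede its last $r-1$ bits. Define $\mathrm{next}_{z,j}(a)$ by deleting the first bit of $a$ and appending $y_j\oplus G(r,x;a^{[r]})$. Let $\mathcal C_z$ be the convex set of models with $\|\mathbf w_{c,i}\|\le1$ for all $i\in[D]$ and
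$$\langle\phi(a),\mathbf w_{c,i-1}\rangle\le\langle\phi(\mathrm{next}_{z,j}(a)),\mathbf w_{c,i}\rangle+\tau \tag{9}$$
for all $a$ and all $i=(j-1)W+r$, $j\in[J]$. The loss is
$$f(\mathbf w;z)=\tfrac14\operatorname{dist}^2(\mathbf w,\mathcal C_z)+\tfrac\mu2\|\mathbf w\|^2. \tag{10}$$
It does not depend on the keys.

**Lemma 2.** *The task satisfies Assumptions 1 and 2 with $R=\sqrt{BD}$. Nearest-neighbor decoding of the blocks of any accurate model gives all $B$ keys.*

*Proof:* See Appendix B. ∎

### B. Reconstruction Theorems

The attack is as follows. The BS decodes the keys from $\hat{\mathbf w}$. Treating them as true, it draws each batch once from its posterior distribution given the transcript. If that posterior is undefined, it guesses arbitrarily.

**Theorem 1** (Exact recovery). *Assume (3) and (4). For every $T$-round streaming protocol on the task above,*
$$\Pr\big[\hat{\mathbf w}\text{ is accurate and fewer than }B\text{ samples are recovered}\big]\le1/\kappa,$$
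*where the probability is over the keys, data, protocol and attack. Here*
$$B=\Omega\!\left(\frac{\kappa}{T^2\log^3(n\kappa s)}\right).$$

*Proof:* See Appendix C. ∎

The number of devices enters only through a logarithm, and the message length does not enter at all.

**Theorem 2** (Reused data). *Assume (3) and (4). For every $T$-round reusing protocol on the same task, the BS can compute from the transcript a list of at most $2^{15\ell}=(n\kappa s)^{O(1)}$ candidates such that*
$$\Pr\big[\hat{\mathbf w}\text{ is accurate and the list contains fewer than }B\text{ true samples}\big]\le1/\kappa.$$

*Proof:* See Appendix D. ∎

By (4), the list has fewer than $2^{s/2}$ entries. A list of this size chosen without the transcript would contain any true sample with negligible probability.

We next apply Theorem 1 to uploads of the kind used in [1].

**Corollary 1** (Noisy mixup). *Fix constants $m$, $\sigma>0$ and $a$. Let $K\le\kappa^a$ and $s=\lceil\kappa^3\rceil$. Suppose that each device in a streaming protocol sends only:*

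1. *at most $m$ convex combinations of its features, each with added $\mathcal N(0,\sigma^2\mathbf I)$ noise, where the weights depend on the features only through the labels;*
2. *the fields $(c,r,y)$ of its samples;*
3. *an analog signal of $O(Q)$ entries, such as a gradient, received in Gaussian noise at peak signal-to-noise ratio at most $\kappa^a$.*

*The transmissions of all devices may be superposed. There is a constant $c_0>0$ such that, for large $\kappa$ and $T\le c_0\sqrt\kappa/\log^{3/2}\kappa$, the output on the task above is accurate with probability at most $2/\kappa$.*

*Proof:* See Appendix E. ∎

**Remark 1** (Scope). These are worst-case statements. The task depends on $T$ and $K$, the table is non-explicit, and the constants are not optimized. Particular losses can be easier: least squares can be learned privately in one round [8]. The theorems do not cover secrets shared between batches, as in secure aggregation over more than $B$ samples. They also do not exclude protection against a computationally bounded BS.

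## IV. A Matching SemiFL Protocol

### A. Protocol Design

Set $R=1$ and fix $\varepsilon\in(0,1]$. To average vectors whose norms are at most a public bound $S$, every batch adds independent Laplace noise of scale $2S\sqrt Q/\varepsilon$ to each entry. Each message is then $\varepsilon$-differentially private with respect to its entire batch [20]. Including sampling error, the average has root-mean-square error at most $\xi S$, where
$$\xi=3Q/(\varepsilon\sqrt K).$$

For an integer $1\le M\le\kappa$, put $\lambda=\min\{1,100/M\}$ and $\vartheta=\sqrt{\mu/(\lambda+\mu)}$. Given a center $\mathbf v$, let
$$\Phi_z(\mathbf w)=f(\mathbf w;z)+\tfrac\lambda2\|\mathbf w-\mathbf v\|^2,\qquad\Phi=\mathbb E\Phi_z.$$

An *epoch* starts from an anchor $\bar{\mathbf w}$. One round of private averaging gives an estimate $\hat{\mathbf g}$ of $\nabla\Phi(\bar{\mathbf w})$. The BS then runs the variance-reduced recursion of [21] on $M$ raw samples:
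$$\mathbf d_0=\bar{\mathbf w},\qquad\mathbf d_{j+1}=\mathbf d_j-\tfrac1{20}\big(\nabla\Phi_{z_j}(\mathbf d_j)-\nabla\Phi_{z_j}(\bar{\mathbf w})+\hat{\mathbf g}\big). \tag{11}$$
The new anchor is the mean of $\mathbf d_0,\dots,\mathbf d_{M-1}$. If $M<100$, it is instead $\bar{\mathbf w}-\hat{\mathbf g}/2$.

**Algorithm 1:** SemiFL with reused uploads (parameters $E,I,\sigma_0$).

1. Upload $E$ groups of $M$ raw samples, once.
2. Define $\mathrm{Prox}(\mathbf v)$ as follows. Start from the anchor $\mathbf v$, run one epoch on each group, and add $\mathcal N(0,\sigma_0^2\mathbf I)$ to the result.
3. Set $\mathbf w_0=\mathbf a_0=\mathbf 0$. For $i=0,\dots,I-1$, set
$$\mathbf w_{i+1}=\mathrm{Prox}\Big(\frac{\mathbf w_i+\vartheta\mathbf a_i}{1+\vartheta}\Big),\qquad\mathbf a_{i+1}=\mathbf w_i+\frac{\mathbf w_{i+1}-\mathbf w_i}{\vartheta}.$$
4. Output $\mathrm{Prox}(\mathbf w_I)$.

Perturbing an accurate subproblem solution to permit sample reuse is due to [4]. If $m\ge M$, there is also a *local variant* without uploads, in the spirit of [22]. In an extra round of each epoch, every fresh batch runs (11) itself, and the resulting displacements from $\bar{\mathbf w}$ are privately averaged.

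### B. Convergence and Optimality

**Theorem 3** (Achievability). *There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, let $K\ge(\kappa Q/\varepsilon)^C$. For suitable parameters, Algorithm 1 is accurate with probability at least $1-1/\kappa$, takes at most $C\sqrt{\kappa/M}\log^2(\kappa Q)$ rounds, and uploads at most $CM\log(\kappa Q)$ raw samples. All other samples are $\varepsilon$-differentially private. If $m\ge M$, the local variant has the same guarantees with no raw uploads.*

*Proof:* See Appendix F. ∎

To combine the bounds, consider all losses of dimension $Q\le\kappa^2$, each with a prior on distributions that satisfy Assumptions 1 and 2 and give every sample a uniform $s$-bit feature. For each such task, take the least expected number of samples recovered by the best attack, over $T$-round streaming protocols that are accurate with probability at least $0.9$. Let $X(T)$ be the supremum over tasks.

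**Corollary 2** (Exposure–round tradeoff). *Let $\kappa$ be a large integer, $m\le s=\kappa$, and $K=\kappa^a$ for a sufficiently large fixed integer $a$. There is a constant $C=C(a)$ such that:*

1. *If $C\log^2\kappa\le T\le\sqrt{\kappa/m}\,/(C\log^{3/2}\kappa)$, then*
$$\frac{\kappa}{CT^2\log^3\kappa}\le X(T)\le\frac{C\kappa\log^5\kappa}{T^2}.$$
2. *If $C\sqrt{\kappa/m}\log^2\kappa\le T\le\kappa$, then $X(T)\le2^{-\kappa/2}$.*

*Proof:* In the first range (4) holds, so Theorem 1 gives $X(T)\ge(0.9-1/\kappa)B$. For the upper bounds, use Theorem 3 with $\varepsilon=1$. Take $M=\Theta(\kappa\log^4\kappa/T^2)$ in the first range, and the local variant with $M=m$ in the second. Replacing a private sample by an independent copy changes transcript probabilities by a factor at most $e$. It is therefore recovered with probability at most $em2^{-s}$. Summing over at most $nm$ samples proves both bounds. ∎

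## V. Conclusion

For worst-case smooth strongly convex learning from small, independently encoded batches, finishing in $T$ rounds exposes $\kappa/T^2$ raw samples, up to logarithmic factors. Uploading that many samples in the clear and protecting all others is thus nearly optimal, and more elaborate encodings cannot substantially reduce the count. Two questions remain open here: whether one guess per sample also suffices for reusing protocols, and what the tradeoff is for specific losses such as logistic regression.

## Appendix A: Proof of Lemma 1

Choose the entries of $G$ independently and uniformly. Fix a nonempty set $X$ of at most $4\ell$ tags and a simple set $S$. By Hoeffding's inequality,
$$\Big|2^{-W}\sum_{v\in S}(-1)^{\sum_{(r,x)\in X}G(r,x;v)}\Big|\le2^{-W/4} \tag{12}$$
fails with probability at most $2\exp(-2^{W/2-1})$.

Polynomials of degree at most $\ell$ on the cube form a space of dimension $V\le(100e)^\ell\le2^{W/10}$. The sets $\{h\le0\}$ have VC dimension at most $V$, so Sauer's lemma bounds their number by $(2^W+1)^V$. There are $3^W$ nonempty subcubes and at most $(W2^s+1)^{4\ell}$ sets $X$. Since $s\le2^\ell$, there are fewer than $\exp(2^{W/4})$ pairs $(X,S)$. Hence some table satisfies (12) for all of them.

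Now fix $A$ and $t<j$; the case $t=j$ is trivial. Condition on the bits $u_{h,r}$ for $t<h\le j$ and for all types $r$ occurring in $A$. Each $L_h(A)$ becomes a function of $u_{h-1}$ alone. The blocks remain independent: $u_t$ is uniform, and each later block is uniform on a subcube of measure at least $2^{-4\ell}$.

Put $\gamma=2^{8\ell-W/4}=2^{-17\ell}$. Expanding (6) and using (12) gives, under this conditioning,
$$|\mathbb E[1_S(u_t)L_{t+1}]-\Pr(S)|\le\gamma,\qquad|\mathbb EL_h-1|\le\gamma\quad(t+1<h\le j).$$
The left side of (7) is thus at most $(1+\gamma)^J-1\le2J\gamma\le2^{-16\ell}$. ∎

## Appendix B: Proof of Lemma 2

If $r\ne1$, then $\mathbf 0\in\mathcal C_z$. If $r=1$, then $\mathcal C_z$ contains the model whose only nonzero block is $\mathbf w_{c,1}=\phi(\mathrm{next}_{z,1}(0))$. So $\mathcal C_z$ is nonempty and $\|\nabla f(\mathbf 0;z)\|\le1/2$. The squared distance to a closed convex set is convex and $2$-smooth, which gives Assumption 1.

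Fix a chain and concatenate its key into $D$ bits, padded with zeros on the left. Let $a_i$ be the $2W$ bits ending at position $i$. For a sample drawn from $P$ and $i=(j-1)W+r$, equation (5) gives $\mathrm{next}_{z,j}(a_{i-1})=a_i$.

The choice $\mathbf w_{c,i}=\phi(a_i)$ therefore satisfies (9). For $a=a_{i-1}$ both inner products equal one, and for other $a$ we use (8). Write
$$F=\sum_cF_c,\qquad F_c=\frac1{4B}\mathbb E[\operatorname{dist}^2(\mathbf w,\mathcal C_z)\mid c]+\frac\mu2\sum_{i=1}^D\|\mathbf w_{c,i}\|^2.$$
The terms involve disjoint variables, and $\min F_c\le\mu D/2$. In particular $\|\mathbf w^*\|^2\le BD$, which gives Assumption 2.

For any model, put $\beta_i=\langle\phi(a_i),\mathbf w_{c,i}\rangle$, so $\beta_0=1$. For a fixed type, the constraints (9) with $a=a_{i-1}$ involve disjoint blocks and have normals of squared length at most two. Averaging over the type and applying Cauchy–Schwarz,
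$$\mathbb E[\operatorname{dist}^2\mid c]\ge\frac1{2W}\sum_{i=1}^D(\beta_{i-1}-\beta_i-\tau)_+^2\ge\frac{(1-\min_i\beta_i-D\tau)_+^2}{2WD}.$$
If some $\beta_i\le0.9$, this is at least $1/(800WD)$. The same lower bound holds if some $\|\mathbf w_{c,i}\|\ge1.1$, since the distance is then at least $0.1$. In either case, (3) gives
$$F_c-\min F_c\ge\frac1{3200BWD}-\frac D{2\kappa}>\frac D\kappa\ge\frac{R^2}{\kappa^2}.$$

An accurate model therefore has $\|\mathbf w_{c,i}-\phi(a_i)\|^2<1.21+1-1.8=0.41$ for all $c,i$. Distinct codewords have squared distance at least $1.9>4\cdot0.41$. Nearest-neighbor decoding thus returns every $a_i$. ∎

## Appendix C: Proof of Theorem 1

On accurate runs the decoded keys are correct, so we may analyze the attack run with the true keys. Fix a chain $c$, the other chains' keys, and the coins the BS uses during training. Let $u$ be the key of chain $c$ and $\hat u$ its decoded value. We prove
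$$\Pr[\hat u_J=u_J\text{ and no sample of chain }c\text{ is recovered}]\le5n2^{-\ell}. \tag{13}$$
A union bound then proves the theorem, since $5nB2^{-\ell}\le1/\kappa$.

We write sums over outputs. For continuous outputs, these are integrals of densities against $\sum_Zq(\cdot\mid Z,\pi)$, a finite sum of measures.

*Step 1: Hybrid distributions.* Let $P^j$ be the law of a batch in which samples of chain $c$ obey (5) in their first $j$ labels and have independent uniform later labels. Writing $L_h(Z)$ for (6) applied to the chain-$c$ samples of $Z$,
$$P^j(Z)=P^0(Z)L_1(Z)\cdots L_j(Z).$$
The true law is $P^J$, and $P^j$ depends on $u$ only through $u_1,\dots,u_j$.

Call a batch *typical* if it has at most $\ell$ samples of chain $c$ and their tags are distinct. Since $m\le B$, a batch is atypical with probability at most
$$1/(\ell+1)!+m^22^{-s}\le2^{1-\ell}. \tag{14}$$
A posterior guess has the same marginal law as the true batch. Let $\mathcal D$ be the set of pairs of typical batches that share no chain-$c$ tag. Given the key, the tag determines the sample. So, except with probability $4n2^{-\ell}$, the event in (13) forces every pair of a true and a guessed batch to lie in $\mathcal D$.

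*Step 2: A reference measure.* For one batch of round $t$ and a fixed past, define
$$p_o(Z)=1\{Z\text{ typical}\}\,q(o\mid Z,\pi_{t-1})P^{t-1}(Z),$$
$$b(o)=\sum_Zp_o(Z),\qquad\psi(o)=\sum_Zp_o(Z)L_t(Z),\qquad g(o)=\psi(o)+\frac{b(o)}n,$$
$$\Psi(o)=\sum_{(Z,Z')\in\mathcal D}p_o(Z)p_o(Z')L_t(A)L_{t,J}(A),$$
where $A$ consists of the chain-$c$ samples of $Z$ and $Z'$. Outputs with $b(o)=0$ contribute nothing and are omitted.

Let $\bar q(o)=\sum_Zq(o\mid Z,\pi_{t-1})P^J(Z)$ be the true output law. The probability of receiving $o$ and having the pair in $\mathcal D$ is $\Psi(o)/\bar q(o)$, with $0/0=0$. This is at most $\sqrt{\Psi(o)}$, because $\Psi\le\bar q^2$.

Given the keys, the posterior factors over batches. Define measures on $(u,\pi_t)$ by
$$\nu_t=2^{-D}\prod\frac{\Psi(o)}{\bar q(o)},\qquad\rho_t=2^{-D}\prod g(o),$$
with products over all batches of the first $t$ rounds. Then $\nu_T$ is the true law restricted to the event that all pairs lie in $\mathcal D$. The reference measure $\rho_t$ does not depend on $u_{t+1},\dots,u_J$. Its mass is at most $(1+1/n)^n\le e$.

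*Step 3: A bound for one batch.* Put $\chi=\sum_o\Psi(o)/g(o)$. We claim that, for every past and every $u_1,\dots,u_{t-1}$,
$$\Pr_{u_t,\dots,u_J\text{ uniform}}[\chi>1+1/n]\le2^{-10\ell}. \tag{15}$$

Replacing $L_{t,J}$ by one in $\chi$ gives at most $\sum_o\psi^2/g\le1$. Hence $\chi\le1+\Delta$, where
$$\Delta=n\sum_{o,\,(Z,Z')\in\mathcal D}\frac{p_o(Z)p_o(Z')}{b(o)}\,h_o(u_t)\,L_t(A)\big(L_{t,J}(A)-1\big),\qquad h_o=\frac{b(o)}{n\,g(o)}\in(0,1].$$
The weights $p_o(Z)p_o(Z')/b(o)$ do not depend on $u_t,\dots,u_J$. Their total is at most one, and both batch marginals are dominated by $P^{t-1}$.

Expand $\mathbb E\Delta^2$ over two copies $(o,A)$ and $(\tilde o,\tilde A)$. Terms in which $A$ and $\tilde A$ share a tag have total weight at most $4m^22^{-s}$, because features are uniform under $P^{t-1}$. Each such term has magnitude at most $2^{4\ell J}$.

For the other terms, write $L=L_{t,J}$ and use
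$$(L(A)-1)(L(\tilde A)-1)=(L(A\cup\tilde A)-1)-(L(A)-1)-(L(\tilde A)-1). \tag{16}$$
For typical $Z$, the factor $L_t(Z)$ depends on at most $\ell$ bits of $u_t$. So $\psi(o)$ is a polynomial of degree at most $\ell$ in $u_t$, and each superlevel set of $h_o$ is a sublevel set of this polynomial. Also, $L_t(A)L_t(\tilde A)$ is a subcube indicator multiplied by a constant at most $2^{4\ell}$.

Writing $h_o=\int_0^11\{h_o\ge v\}\,dv$, and likewise for $h_{\tilde o}$, we can apply Lemma 1 to each part of (16). The expectation of each such term is at most $3\cdot2^{-12\ell}$. By (4),
$$\mathbb E\Delta^2\le n^2\big(3\cdot2^{-12\ell}+4m^22^{4\ell J-s}\big)\le4n^22^{-12\ell}.$$
Markov's inequality and $n^4\le2^\ell$ give (15).

*Step 4: Combining the rounds.* Let $\mathcal G_t$ be the event that $\chi\le1+1/n$ for all batches of the first $t$ rounds. It is determined by $(u,\pi_{t-1})$. Summing over outputs from the last round backwards gives
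$$\sum_{\mathcal G_t}\nu_t^2/\rho_t\le(1+1/n)^n\le e.$$
By Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$\nu_t(\mathcal E\cap\mathcal G_t)\le\sqrt{e\,\rho_t(\mathcal E)}. \tag{17}$$

Under $\rho_{t-1}$, the blocks $u_t,\dots,u_J$ are uniform given the past and the earlier blocks. Thus (15) gives $\rho_{t-1}(\mathcal G_{t-1}\setminus\mathcal G_t)\le eK2^{-10\ell}$. Since $J=T+1$, we also have $\rho_T(\hat u_J=u_J)\le e2^{-W}$.

The marginal of $\nu_T$ on $(u,\pi_{t-1})$ is at most $\nu_{t-1}$. Splitting according to the first round at which $\mathcal G_t$ fails, and using (17),
$$\nu_T(\hat u_J=u_J)\le eT\sqrt K\,2^{-5\ell}+e2^{-W/2}\le n2^{-\ell}.$$
Together with Step 1, this proves (13). ∎

## Appendix D: Proof of Theorem 2

Fix a chain $c$ as in Appendix C, with the same hybrids and typical batches. We again analyze the attack with the true keys, and prove (13) with "listed" in place of "recovered".

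*Step 1: Decomposing a measure.* Fix $t\le T$, the blocks $u_1,\dots,u_{t-1}$, and a measure $p$ of mass $b>0$ on typical batches. The *tail* of a chain-$c$ sample is $(r,x,y_{t+1},\dots,y_J)$. Put $\theta=2^{-9\ell}$. Choose $0\le p^*\le p$ of largest mass subject to
$$p^*(Z\text{ contains }A)\le b\,\theta\,2^{-|A|(J-t)} \tag{18}$$
for every nonempty set $A$ of tails.

Let $\mathcal A$ be the family of sets for which equality holds. Each has at most $\ell$ elements, with distinct tags. Call $Z$ *flagged* if it contains a member of $\mathcal A$. By maximality, $p^*=p$ on unflagged batches. A typical batch contains at most $2^\ell$ sets of tails, so
$$\sum_{A\in\mathcal A}2^{-|A|(J-t)}\le2^\ell/\theta. \tag{19}$$

Given the full key, call $A\in\mathcal A$ *active* if its labels obey (5). Take a maximal family of active sets with pairwise disjoint tags. If it has more than $2^{14\ell}+\ell$ members, declare an *overflow*. Otherwise, list the samples determined by its tags and the key.

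A true batch that is flagged contains an active set. By maximality, that set shares a tag with the chosen family. So a true sample is listed unless there is an overflow.

Define
$$\psi^j=\sum_{Z\text{ unflagged}}p(Z)L_t(Z)L_{t,j}(Z),\qquad g=\psi^t+b/n.$$
Declare a *violation* if $\psi^{t+1}>g$ or $\psi^J>g$. Call $(Z,u)$ *bad* if there is an overflow, or if $Z$ is unflagged and there is a violation. We claim that
$$\mathbb E_{u_t,\dots,u_J}\sum_Zp(Z)L_t(Z)L_{t,J}(Z)\,1\{\text{bad}\}\le5\cdot2^{-3\ell}\,b. \tag{20}$$

*Step 2: Proof of (20).* Normalize $b=1$ and expand $\mathbb E(\psi^j-\psi^t)^2$ over pairs $Z,Z'$. By (16) and Lemma 1, pairs with disjoint tags contribute at most $3\cdot4^\ell2^{-16\ell}$.

A pair sharing $d\ge1$ tags contributes its weight times at most
$$4^\ell\big(1+\mathbb E[L_{t,j}(Z)L_{t,j}(Z')]\big).$$
The expectation vanishes unless labels $t+1,\dots,j$ agree on the shared tags. In that case it is at most $2\cdot2^{d(j-t)}$ by Lemma 1.

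Fix $Z$ and the shared tags. Summing (18) over the unspecified labels shows that the agreeing unflagged $Z'$ have mass at most $\theta2^{-d(j-t)}$. All unflagged $Z'$ containing those tags have mass at most $\theta$. There are at most $2^\ell$ choices of shared tags, so
$$\mathbb E(\psi^j-\psi^t)^2\le3\cdot2^{-14\ell}+3\cdot8^\ell\theta\le4\cdot2^{-6\ell}.$$
A violation therefore has probability at most $8n^22^{-6\ell}$. Since $\psi^t\le2^\ell$,
$$\mathbb E[\psi^J1\{\text{violation}\}]\le8n^22^{-5\ell}+2\cdot2^{-3\ell}\le3\cdot2^{-3\ell}.$$

In an overflow, more than $2^{14\ell}$ active sets have tags disjoint from those of $Z$. For any $A\in\mathcal A$ with tags disjoint from those of $Z$, Lemma 1 gives
$$\mathbb E[L_t(Z)L_{t,J}(Z)1\{A\text{ active}\}]\le2^{\ell+1}2^{-|A|(J-t)}.$$
By (19) and Markov's inequality, overflows contribute at most $2\cdot4^\ell/(\theta2^{14\ell})=2\cdot2^{-3\ell}$. This proves (20).

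*Step 3: The attack.* Set $\omega_{0,k}(Z)=1\{Z\text{ typical}\}$ and $g_{0,k}=1$. In round $t$, apply Step 1 to
$$p(Z)=\omega_{t-1,k}(Z)\,q_{t,k}(o_{t,k}\mid Z,\pi_{t-1})\,P^{t-1}(Z),$$
and set $\omega_{t,k}=\omega_{t-1,k}\,q_{t,k}\,1\{Z\text{ unflagged}\}$. If $p=0$, nothing is flagged or listed. Inductively, $p$ and $\omega_{t,k}$ depend on the key only through $u_1,\dots,u_{t-1}$.

Attach subscripts $t,k$ to the quantities of Step 1, so that $\psi^j_{t,k}=\sum_Z\omega_{t,k}(Z)P^j(Z)$. Use this formula for $t=0$ as well. The final list is the union over chains, rounds and devices. Its size is at most $Bn\ell(2^{14\ell}+\ell)\le2^{15\ell}$.

*Step 4: Combining the rounds.* Let $H_t$ indicate that $\psi^{i+1}_{i,k}\le g_{i,k}$ for all $i<t$ and all $k$. Both $H_t$ and $g_{t,k}$ depend on the key only through $u_1,\dots,u_t$. When $H_t=1$,
$$\sum_{o_{t,k}}g_{t,k}\le\psi^t_{t-1,k}+\tfrac1n\psi^{t-1}_{t-1,k}\le(1+\tfrac1n)g_{t-1,k}.$$
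Consequently,
$$\mathbb E_u\sum_{\pi_t}H_t\prod_kg_{t,k}\le e. \tag{21}$$

Given $u$, the probability of $\pi_t$ with all batches typical and so far unflagged is $\prod_k\psi^J_{t,k}$. Without violations, this is at most $H_t\prod_kg_{t,k}$.

Suppose that all batches are typical and no true sample of chain $c$ is listed. If a flag or violation ever occurs, then at the first such round $t$ some device $k$ is bad. To bound this event for fixed $t,k$, sum out the other devices' current outputs and bound their past masses by $g_{t-1,k'}$, retaining the factor $H_{t-1}$. These factors do not depend on $u_t,\dots,u_J$, so (20) applies to device $k$. Since
$$\sum_{o_{t,k}}b_{t,k}=\psi^{t-1}_{t-1,k}\le g_{t-1,k},$$
inequality (21) bounds the probability by $5e2^{-3\ell}$.

The probability that no flag or violation occurs and $\hat u_J=u_J$ is at most $e2^{-W}$, because the summand of (21) at $t=T$ does not depend on $u_J$. Adding (14), the total is at most
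$$2K2^{-\ell}+5en2^{-3\ell}+e2^{-W}\le5n2^{-\ell}.$$
A union bound over the chains finishes the proof. ∎

## Appendix E: Proof of Corollary 1

Split the receiver noise into $K$ independent parts of equal variance. Give the BS each device's mixtures and fields without channel errors, and each analog signal separately with its own part of the noise. The BS can simulate the original reception from these, and (2) now holds. Condition (4) holds for small $c_0$ and large $\kappa$.

Fix one sample. Condition on the keys, the past, the other samples, its fields $(c,r)$, and the randomness used to select the mixing weights. Later rounds depend on its feature $x$ only through the output $o$ of its batch. Any single guess therefore equals $x$ with probability at most
$$2^{-s}\int\max_xq(o\mid x)\,do.$$

The labels contribute a factor at most $2^J$ to the integral. For fixed labels, each feature bit shifts a separate Gaussian vector by a length at most $\sqrt m$. It contributes a factor at most $1+d$, where $d=d(m,\sigma)<1$ is the total variation distance for a shift of that length. Each analog entry has amplitude at most $\kappa^{O(1)}$ noise standard deviations, and so contributes $\kappa^{O(1)}$.

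The expected number of recovered samples is thus at most
$$nm^2\,2^J\kappa^{O(Q)}\Big(\frac{1+d}2\Big)^s\le\frac1\kappa$$
for large $\kappa$, since $Q\le\kappa^2$ and $s\ge\kappa^3$. Theorem 1 gives the claim. ∎

## Appendix F: Proof of Theorem 3

Each batch is used once, so privacy follows from Section IV-A. Below, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

*Step 1: One epoch.* Fix a center $\mathbf v$ independent of the uploaded samples. Let $\mathbf p(\mathbf v)$ minimize $\Phi$, and put $\Gamma=\Phi-\min\Phi$. Each $\Phi_z$ is convex and $2$-smooth, and $\Phi$ is $\lambda$-strongly convex with $\lambda\ge1/\kappa$. Within one call of $\mathrm{Prox}$, each epoch's samples are independent of its anchor.

Suppose first that $\hat{\mathbf g}$ is exact. As in [21], the direction in (11) is unbiased and has second moment at most $8\Gamma(\mathbf d_j)+8\Gamma(\bar{\mathbf w})$. Therefore
$$\mathbb E\|\mathbf d_{j+1}-\mathbf p\|^2\le\mathbb E\|\mathbf d_j-\mathbf p\|^2-0.08\,\mathbb E\Gamma(\mathbf d_j)+0.02\,\Gamma(\bar{\mathbf w}).$$
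For $M\ge100$, sum over $j$ and use $\|\bar{\mathbf w}-\mathbf p\|^2\le2\Gamma(\bar{\mathbf w})/\lambda=0.02M\Gamma(\bar{\mathbf w})$. By convexity, the new anchor has expected gap at most $\Gamma(\bar{\mathbf w})/2$. Averaging over devices preserves this bound. For $M<100$, we have $\lambda=1$, and the plain gradient step also halves the gap.

Sample gradients at $\bar{\mathbf w}$ have norm at most $1+\|\bar{\mathbf w}\|$, which is the public bound used for averaging. The map $\mathbf d\mapsto\mathbf d-\nabla\Phi_z(\mathbf d)/20$ is nonexpansive. So an error $\mathbf e$ in $\hat{\mathbf g}$ moves the new anchor by at most $\kappa\|\mathbf e\|$. For the same reason, displacements in the local variant have the public bound $\kappa\|\hat{\mathbf g}\|$.

Since $\sqrt\Gamma$ is $1$-Lipschitz, the new anchor $\bar{\mathbf w}^+$ satisfies, conditionally on the old one,
$$\big\|\sqrt{\Gamma(\bar{\mathbf w}^+)}\big\|_{L^2}\le\sqrt{\Gamma(\bar{\mathbf w})/2}+O(\kappa\xi)(1+\|\bar{\mathbf w}\|+\|\mathbf v\|).$$
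The map $\mathbf p$ is nonexpansive and fixes $\mathbf w^*$, so $\|\bar{\mathbf w}\|\le2+\|\mathbf v\|+\sqrt{2\kappa\Gamma(\bar{\mathbf w})}$. When $\xi\kappa^{3/2}$ is small, the right side is thus at most
$$\tfrac34\sqrt{\Gamma(\bar{\mathbf w})}+O(\kappa\xi)(1+\|\mathbf v\|).$$

Initially, $\sqrt{\Gamma(\mathbf v)}\le1+\|\mathbf v\|$. For any $\alpha\in(0,1)$, take $E=O(\log(\kappa/\alpha))$ and $\xi$ at most a small constant times $\alpha\kappa^{-3/2}$. The last anchor then obeys
$$\|\bar{\mathbf w}-\mathbf p(\mathbf v)\|_{L^2}\le\alpha(1+\|\mathbf v\|). \tag{22}$$

*Step 2: An ideal outer loop.* Suppose that each call returns $\mathbf p(\mathbf v)+\mathcal N(0,\sigma_0^2\mathbf I)$. The Moreau envelope $F_\lambda(\mathbf v)=\min\Phi$ is $\lambda$-smooth and $\lambda\vartheta^2$-strongly convex, and $\mathbf p(\mathbf v)=\mathbf v-\nabla F_\lambda(\mathbf v)/\lambda$.

Without the noise, Algorithm 1 is therefore Nesterov's method on $F_\lambda$. Each of its steps multiplies the potential
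$$V_i=F_\lambda(\mathbf w_i)-F(\mathbf w^*)+\tfrac{\lambda\vartheta^2}2\|\mathbf a_i-\mathbf w^*\|^2$$
by at most $1-\vartheta$ [23], [24]. A perturbation $\mathbf e$ of $\mathbf w_{i+1}$ moves $\mathbf a_{i+1}$ by $\mathbf e/\vartheta$, and changes $\sqrt{V_{i+1}}$ by at most $\sqrt\lambda\|\mathbf e\|\le\|\mathbf e\|$. As $V_0\le1$,
$$\|\sqrt{V_i}\|_{L^2}\le(1-\vartheta)^{i/2}+i\sigma_0\sqrt Q.$$

Choose $I=O(\sqrt{\kappa/M}\log\kappa)$ so that $(1-\vartheta)^{I/2}\le1/(2\kappa^2)$, and set $\sigma_0=1/(2\kappa^2(I+1)\sqrt Q)$. Since $F(\mathbf p(\mathbf w_I))\le F_\lambda(\mathbf w_I)$ and $\sqrt{F-F(\mathbf w^*)}$ is $1$-Lipschitz, the output has expected gap at most $\kappa^{-4}$. It is inaccurate with probability at most $\kappa^{-2}$. Moreover, $\lambda\vartheta^2\ge1/(2\kappa)$ implies that every center has expected norm $O(\sqrt\kappa)$.

*Step 3: Reusing the samples.* In the ideal process, the centers are independent of the uploaded samples, so (22) applies to each of them. Two Gaussians with covariance $\sigma_0^2\mathbf I$ have total variation distance at most the distance between their means divided by $\sigma_0$.

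Couple the real and ideal calls one at a time. They ever differ with probability at most $O((I+1)\alpha\sqrt\kappa/\sigma_0)$. This is at most $\kappa^{-2}$ for a suitable $\alpha=(\kappa Q)^{-O(1)}$.

With this choice, $E=O(\log(\kappa Q))$, and $K=(\kappa Q/\varepsilon)^{O(1)}$ suffices. The protocol takes at most $1+2E(I+1)$ rounds, uploads $EM$ samples or none, and fails with probability at most $2\kappa^{-2}\le1/\kappa$. ∎
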